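# The Chvátal Rank of Weak $k$-Majorization Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2\le k<n$, and let $q\in\mathbb Z^k$ be positive and strictly decreasing. The vectors in $\mathbb R^n$ that are weakly $k$-majorized by $q$ form a polyhedron $P(q;k)$, whose integer hull was described by Dahl and Margot. We ask how many rounds of Chvátal–Gomory cuts are needed to reach this hull. Let $\delta_s$ be the remainder of $q_{s+1}+\dots+q_k$ modulo $k-s$. For $n\ge 2k$ and every such $q$, the answer is, up to absolute constant factors, the largest of the numbers $\delta_0\log(n/k)$ and $\delta_s\log((n-s)/\delta_s)$, $1\le s<k$, where terms with $\delta_s=0$ are zero. For all $n>k$, including $n=k+1$, the worst case over $q$ is $\Theta(k\log(2n/k))$. For fixed $q$ and growing $n$ we determine the rank up to an additive constant. The upper bounds come from cutting-plane derivations that follow the Euclidean algorithm.

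*Keywords:* Majorization; Chvátal rank; polyhedral combinatorics.

## 1 Introduction

Majorization compares vectors by the sums of their largest components, see [9]. Dahl [4] introduced a truncated version: $x\in\mathbb R^n$ is *weakly $k$-majorized* by $q_1\ge\dots\ge q_k$ if the $r$ largest components of $x$ sum to at most $q_1+\dots+q_r$, for $r=1,\dots,k$. These vectors form a polyhedron $P(q;k)$. For integral $q$ and $k=n$ it is integral. For $k<n$ it usually is not, and its integer hull $Q(q;k)$ is obtained by adding the *$q$-average inequalities* [4], [5].

The validity of these inequalities is proved in [4] by evaluating them at the vertices of $Q(q;k)$. This leaves open how far they are from the original constraints. The standard measure of that distance is the *Chvátal rank* [1], the number of rounds of integer rounding needed to reach the integer hull.

One case is classical. If $k=2$ and $q_1+q_2$ is odd, the constraints on pairs are, after a translation, the edge constraints of a complete graph. The missing inequalities are the clique inequalities, and their rank is logarithmic in $n$, see [1], [2]. For general $k$ we know of no bounds specific to $P(q;k)$. The theorem of Cook, Gerards, Schrijver and Tardos [3] gives a bound that is independent of $q$, but at least exponential in $n$. For polytopes in the $0/1$-cube the largest rank is now known to be $\Theta(n^2)$, by [10] and [6], the latter improving on [7]. These results do not cover $P(q;k)$, which is not contained in the cube.

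We determine the order of the rank for each strictly decreasing, positive integral $q$ when $n\ge2k$ (Theorem 9), and in the worst case for all $n>k\ge2$ (Theorem 10). Theorem 11 gives the leading constant for large $n$.

The rank has two sources. One is known from cliques: the support of an inequality can only grow by a limited factor in each round. The other is arithmetic. A $q$-average inequality has two distinct nonzero coefficients, and it takes many rounds to reach their ratio. This second effect can make the rank linear in $k$ already for $n=k+1$.

Our lower bounds use the method of protected points of Chvátal, Cook and Hartmann [2]. In the upper bound a normal vector is approached through simpler ones. That idea also underlies [7] and [6], and continued fractions are a familiar tool for planar integer hulls [8]. Here the intermediate inequalities cannot be kept in a plane, and several of them must be strengthened simultaneously.

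Section 2 puts the $q$-average inequalities in a convenient form. Lower bounds are proved in section 3 and the upper bound in section 4. They are combined in section 5.

**Notation.** We let $\mathbb N_r=\{1,\dots,r\}$ and $x(S)=\sum_{j\in S}x_j$. The sum of the $i$ largest components of $z$ is $\operatorname{top}_i(z)$. The incidence vector of a set $A$ is $\chi^A$, and $\mathbf 1$ is the all-ones vector. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Constants in $O$ and $\Theta$ are absolute.

For a rational polyhedron $P$, let $P^{(0)}=P$. Let $P^{(i+1)}$ be the set of $x\in P^{(i)}$ satisfying $c^Tx\le\lfloor\max_{P^{(i)}}c^Tx\rfloor$ for all integral $c$ with a finite maximum. This is again a rational polyhedron [11]. The passage from $P^{(i)}$ to $P^{(i+1)}$ is a *round*. The *rank* of an inequality is the least $i$ such that it holds on $P^{(i)}$. The rank of $P$ is the least $i$ such that $P^{(i)}$ is the integer hull.

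## 2 Weak $k$-majorization and remainders

Throughout, $2\le k<n$ and $q$ is integral with $q_1>\dots>q_k>0$. The polyhedron $P=P(q;k)$ is defined by the *set size inequalities*
$$x(S)\le q(\mathbb N_{|S|}),\qquad S\subseteq\mathbb N_n,\ |S|\le k .$$

For $s\in\{0,\dots,k-1\}$ define the integers $\kappa$, $m$, $\delta=\delta_s$ and $\mu$ by
$$\kappa=k-s,\qquad q_{s+1}+\dots+q_k=\kappa m+\delta,\quad 0\le\delta<\kappa,\qquad \mu=\kappa-\delta .$$
Any sequence of remainders $\delta_s$ can be realized, by choosing $q_k,q_{k-1},\dots,q_1$ in this order.

Let $S,T\subseteq\mathbb N_n$ be disjoint with $|S|=s$ and $t:=|T|>\kappa$. We use the coordinates
$$y=q(\mathbb N_s)-x(S),\qquad z_j=x_j-m\quad(j\in T).$$
Note that $y=0$ if $s=0$. The set size inequalities imply
$$y\ge0,\qquad \operatorname{top}_\kappa(z)\le\delta+y. \tag{1}$$
The $q$-average inequality of $S$ and $T$ is
$$\mu\,z(T)\le\mu\delta+(t-\delta)\,y. \tag{2}$$
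This is inequality (20) of [4], up to a permutation. The parameter called $t$ there is our $s+t$.

**Theorem 1** ([4, Theorem 14], see also [5]) *$Q(q;k)$ is the solution set of the set size inequalities and the inequalities (2), taken over all $s$, $S$ and $T$.*

So the rank of $P$ is the largest rank of an inequality (2). If $\delta=0$, then (2) follows from (1) by averaging. In sections 3 and 4 we fix an $s$ with $\delta\ge1$.

We shall use the following fact several times.

**Lemma 2** *Let $a\in\mathbb Z^t$ have component sum $ht+r$, where $h,r$ are integers and $0\le r<t$. Then $\operatorname{top}_i(a)\ge ih+\min\{i,r\}$ for $i\le t$.*

**Proof.** This is clear if the $i$'th largest component exceeds $h$. Otherwise the $t-i$ smallest components are at most $h$, so $\operatorname{top}_i(a)\ge ih+r$. □

## 3 Points that survive rounding

Let $S=\mathbb N_s$ and $T=\{s+1,\dots,s+t\}$. We identify a pair $(y,z)$ with the point
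$$x=(q_1,\dots,q_{s-1},\,q_s-y,\ m\mathbf 1+z,\ m,\dots,m)\in\mathbb R^n .$$
Let $K$ consist of the pairs that satisfy (1), $0\le z\le\mathbf 1$ and $y\le q_s-m-1$. For $s=0$ the last condition is replaced by $y=0$. For $s\ge1$, strict monotonicity of $q$ gives $m\le q_s-(\kappa+1)/2$, so the last condition holds whenever $y\le(\kappa-1)/2$.

An *integral form* is a function $\varphi(y,z)=a^Tz-by$ with $a$ and $b$ integral. We put $\bar a=a(T)/t$.

**Lemma 3** *(i) $K\subseteq P$.*

*(ii) Let $G$ be a finite nonempty set of integral points of $K$, and let $v,v'$ be pairs with $v\in P^{(i)}$. Assume that every integral form with $\varphi(v')>\max_G\varphi$ satisfies $\varphi(v)\ge\varphi(v')+1$. Then $v'\in P^{(i+1)}$.*

**Proof.** (i) The first $s$ components of $x$ are its largest, so the constraints on sets of size at most $s$ hold. For $1\le j\le\kappa$ we have $\operatorname{top}_j(z)\le\min\{j,\delta+y\}$. Hence
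$$\operatorname{top}_{s+j}(x)=q(\mathbb N_s)-y+jm+\operatorname{top}_j(z)\le q(\mathbb N_s)+jm+\min\{j,\delta\}\le q(\mathbb N_{s+j}).$$
The last step is Lemma 2 applied to $(q_{s+1},\dots,q_k)$.

(ii) An integral objective function in $x$ restricts to an integral form plus an integer. Its maximum over $P^{(i)}$, rounded down, is at least its maximum over $G$, and exceeds its value at $v$ minus one. So $v'$ satisfies every cut. □

Part (a) below adapts the argument of [2] for independence systems. Part (c) is modelled on the planar triangles of large rank in [11, Chapter 23].

**Proposition 4** *The rank of (2) is at least*

*(a) $\ \dfrac{\ln(t/\kappa)}{\ln(1+1/\delta)}\ge\delta\ln\dfrac t\kappa$, for every $t>\kappa$;*

*(b) $\ \dfrac\delta4\ln\dfrac{\mu-1}{2\delta}$, if $s\ge1$, $\mu>2\delta$ and $t=\delta+2\mu-1$;*

*(c) $\ \dfrac{(\mu+1)\min\{\delta,\mu\}}{2(\kappa+1)}$, if $s\ge1$, $q_s>m+\mu$ and $t=\kappa+1$.*

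**Proof.** (a) Let $G=\{(0,\chi^A):|A|\le\delta\}$ and $v_i=(0,\theta_i\mathbf 1)$, where $\theta_i=(\delta/\kappa)(1+1/\delta)^{-i}$. Then $v_0\in K$.

Suppose that $\varphi(v_{i+1})>\max_G\varphi$. Since $\theta_{i+1}<1$, the vector $a$ has more than $\delta$ positive components, so $\max_G\varphi\ge\delta$. Therefore $\varphi(v_i)-\varphi(v_{i+1})=\varphi(v_{i+1})/\delta>1$. By Lemma 3, $v_i\in P^{(i)}$ for all $i$. This point violates (2) as long as $(1+1/\delta)^i<t/\kappa$.

(b) Let $G=\{(0,\chi^A):|A|=\delta\}$ and
$$v(Y)=\Bigl(Y,\ \frac{\delta+2Y}{t}\mathbf 1\Bigr).$$
Since $t-\delta=2\mu-1$, this point violates (2) for all $Y>0$. The condition $\kappa(\delta+2Y)/t\le\delta+Y$ is equivalent to $Y(\delta+1)\le\delta(\mu-1)$. Thus $v(Y_0)\in K$ for $Y_0=(\mu-1)/2$.

Let $\delta\le Y\le Y_0$, and suppose that $\varphi(v(Y))>\max_G\varphi$. With $\sigma=2\bar a-b$ this says
$$Y\sigma>\operatorname{top}_\delta(a)-\delta\bar a\ge0. \tag{3}$$

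*We claim that $Y\sigma\ge\delta/4$.* This is clear if $\sigma\ge1/4$. Otherwise $0<\sigma<1/4$, and the fractional part $f$ of $\bar a$ is either $\sigma/2$ or $(1+\sigma)/2$. In particular $f<5/8$. By Lemma 2, the middle term of (3) is at least $\min\{\delta,ft\}-\delta f$.

If $ft\ge\delta$, this is at least $3\delta/8$, and the claim follows. If $ft<\delta$, then $f<1/2$, so $f=\sigma/2$. The middle term is then at least $\sigma(t-\delta)/2\ge\sigma Y$, contrary to (3). This proves the claim.

It follows that $\varphi(v((1+4/\delta)Y))-\varphi(v(Y))=4Y\sigma/\delta\ge1$. By Lemma 3, the point $v(Y_0(1+4/\delta)^{-i})$ lies in $P^{(i)}$ as long as its parameter is at least $\delta$. So the rank exceeds $\ln(Y_0/\delta)/\ln(1+4/\delta)$, which gives (b).

(c) Let $G$ consist of the points $(0,\chi^A)$ with $|A|=\delta$ and the point $(\mu,\mathbf 1)$, which lies in $K$ by assumption. Put
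$$v(Y)=\Bigl(\frac\mu2-Y,\ \frac{\delta+t-2Y}{2t}\mathbf 1\Bigr).$$
Since $t-\delta=\mu+1$, this point violates (2) by exactly $Y$. The second condition in (1) reduces to $2Y\le\delta$. Thus $v(Y_0)\in K$ for $Y_0=\min\{\delta,\mu\}/2$.

Let $0<Y\le Y_0$, and suppose that $\varphi(v(Y))>\max_G\varphi$. The point $v(0)$ is the midpoint of $(0,(\delta/t)\mathbf 1)$ and $(\mu,\mathbf 1)$. With $\sigma=b-\bar a$ we therefore get
$$Y\sigma>\tfrac12\bigl(\operatorname{top}_\delta(a)-\delta\bar a\bigr)\ge0 .$$
If $\sigma\le(\mu+1)/t$, then $(b-1)t+\delta\le a(T)<bt$, and Lemma 2 gives $\operatorname{top}_\delta(a)\ge\delta b$. The middle term would then be at least $\delta\sigma/2\ge Y\sigma$, which is impossible. So $\sigma>(\mu+1)/t$.

By Lemma 3, $v(Y_0-it/(\mu+1))\in P^{(i)}$ as long as the parameter is positive. This gives (c). □

## 4 Deriving the $q$-average inequalities

The goal of this section is the following bound.

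**Proposition 5** *For all $s$ with $\delta\ge1$ and all $t>\kappa$, inequality (2) has rank $O(\delta\log(2t/\delta))$.*

The proof takes several steps, so we begin with an outline. Inequality (2) bounds $z(T)-\delta$ by $\omega y$, where
$$\omega=(t-\delta)/\mu>1 .$$
We approach $\omega$ by the fractions $b/d$ that the Euclidean algorithm produces. For $b/d\ge\omega$ we derive $d\,z(T)\le d\delta+by$. For $b/d<\omega$ this inequality need not be valid, and we derive a version in which some terms are removed from the left-hand side. In both cases we start with too many terms removed and put them back a few at a time.

### 4.1 Auxiliary inequalities

Let $z_{(1)}\le\dots\le z_{(t)}$ be the components of $z$ in increasing order. Given a *period* $\pi\in\mathbb N_t$, let $\xi(e)$ be the sum of the first $e$ terms of the periodic sequence
$$z_{(1)},\dots,z_{(\pi)},\,z_{(1)},\dots,z_{(\pi)},\dots$$
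Any $e$ consecutive terms sum to at least $\xi(e)$. Hence $\xi(e+e')\ge\xi(e)+\xi(e')$.

A *direction* is a pair $D=(d,b)$ of nonnegative integers. For an integer $e\ge0$ consider the condition
$$H(D,e):\qquad d\,z(T)-\xi(e)\le d\delta+by .$$
By the rearrangement inequality, $\xi(e)$ is the minimum of the corresponding sums over all orderings of $T$. So $H(D,e)$ is a finite system of linear inequalities in $x$ with integral data. If it is violated by less than $1$ throughout $P^{(i)}$, then it holds on $P^{(i+1)}$.

Define
$$\varepsilon(D)=d(t-\delta)-b\mu .$$
The *defect* of $H(D,e)$ is $e-\varepsilon(D)$. We say that $D$ is *settled* once $H(D,\max\{\varepsilon(D),0\})$ holds. By (1), the directions $(0,1)$ and $(1,1)$ are settled on $P$, with period $t$. Our aim is to settle a nonzero direction with $\varepsilon(D)=0$, since its inequality is a positive multiple of (2).

Let $b_0=\lfloor\omega\rfloor$. The derivation has two stages.

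* In *stage I* the period is $t$. We derive only conditions with $d=1$ and $e\le t-\kappa$. The stage ends when $(1,b_0)$ is settled.
* *Stage II* is needed only if $\varepsilon(1,b_0)>0$. Its period is $\pi=\varepsilon(1,b_0)$.

The condition $H((1,b_0),\varepsilon(1,b_0))$ has the same meaning for both periods, so it is available throughout stage II.

**Lemma 6** *Let $D=(d,b)$ and $D'=(d',b')$ be directions with $d\ge d'\ge1$, $b'\ge1$, $\varepsilon(D')\ge0$ and $\Gamma:=bd'-b'd>0$. Assume that $H(D,e)$ and $H(D',e')$ hold on $P^{(i)}$, with defects $g,g'\ge0$, and that $e\le\lfloor d/d'\rfloor e'$. Let $c\ge\delta\Gamma/b'$ in stage I, and $c\ge2\delta\Gamma/b'$ in stage II. Let $\Delta\in\{1,\dots,e\}$ satisfy*
$$\beta:=g-\Delta-(b/b')g'\ge0 .$$
*If $c\le1$ or $\Delta\le1+\beta/c$, then $H(D,e-\Delta)$ holds on $P^{(i+1)}$.*

**Proof.** Fix a point of $P^{(i)}$ and put $\lambda=d/d'$. Let $(\hat b,\hat g)=(b',g')$ in stage I and $(\hat b,\hat g)=(b_0,0)$ in stage II. Define
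$$\zeta=\frac{\delta+\hat b\,y}{\delta+\hat b\mu-\hat g}>0 .$$
The denominator is $t-e'$ in stage I and $t-\pi$ in stage II.

In stage I, $H(D',e')$ says that the $t-e'$ largest components of $z$ have average at most $\zeta$. So the $e'$ smallest components are at most $\zeta$. In stage II, the same reasoning with $(1,b_0)$ shows that all terms of the periodic sequence are at most $\zeta$.

Consequently the subadditive function $F(j)=j\zeta-\xi(j)$ is nonnegative and nondecreasing for $0\le j\le\lfloor\lambda\rfloor e'$. (In stage I we have $\lambda=1$.) In particular $F(e-\Delta)\le\lambda F(e')$.

Let $V=d\,z(T)-\xi(e-\Delta)-d\delta-by$ be the violation of $H(D,e-\Delta)$. From $H(D,e)$ we get
$$V\le\xi(e)-\xi(e-\Delta)\le\Delta\zeta. \tag{4}$$
From $H(D',e')$ we get
$$\begin{aligned}V&\le\lambda\bigl(d'z(T)+F(e')-d'\delta\bigr)-(e-\Delta)\zeta-by\\&\le(\lambda e'-e+\Delta)\zeta-(b-\lambda b')y\\&=(b-\lambda b')(\mu\zeta-y)-(g-\Delta-\lambda g')\zeta .\end{aligned}$$
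The last line uses $\lambda e'-e=\lambda g'-g+(b-\lambda b')\mu$.

The definition of $\zeta$ gives $\hat b(\mu\zeta-y)=\delta(1-\zeta)+\hat g\zeta$. With $c_1=\delta(b-\lambda b')/\hat b$ we obtain
$$V\le c_1(1-\zeta)-\bigl(g-\Delta-\lambda g'-(b-\lambda b')\hat g/\hat b\bigr)\zeta\le c_1(1-\zeta)-\beta\zeta. \tag{5}$$
Indeed, the bracket equals $\beta$ in stage I, and it is at least $\beta$ in stage II because $\lambda<b/b'$. Moreover $0<c_1\le c$. In stage II this follows from $b'/d'\le\omega<2b_0$.

Suppose that $V\ge1$. Then (5) gives $\zeta<1$ and $c(1-\zeta)\ge1+\beta\zeta$. Hence $c>1$ and $\zeta<c/(c+\beta)$. So we are in the case $\Delta\le1+\beta/c$, and (4) gives $V<1$, a contradiction. Thus $V<1$ throughout $P^{(i)}$, and the lemma follows. □

### 4.2 Steps of the Euclidean algorithm

Call $L=(d_L,b_L)$ and $U=(d_U,b_U)$ a *pair* if both are settled, $d_L,b_L\ge1$, $b_Ud_L-b_Ld_U=1$, and the numbers
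$$\alpha:=\varepsilon(L),\qquad\gamma:=-\varepsilon(U)$$
are positive. The determinant condition implies
$$b_U\alpha+b_L\gamma=t-\delta,\qquad d_U\alpha+d_L\gamma=\mu. \tag{6}$$
In stage I the only pair used is $L=(1,1)$, $U=(0,1)$.

Write $L_j=L+jU$. By adding multiples of $H(U,0)$ we see that
$$H(L_{j'},e)\ \text{ implies }\ H(L_j,e)\quad\text{for } j>j'. \tag{7}$$
For $D=L_j$ and $D'=L_{j'}$ we have $\Gamma=j-j'$.

The next lemma treats a whole sequence of directions at once. Settling them one after another would give a product of two logarithms where we need their sum.

**Lemma 7** *Let $L,U$ be a pair, let $0\le j_0<\dots<j_\ell\le\alpha/\gamma$, and let $D_h=L_{j_h}$ have second component $B_h$. Assume that $D_0$ is settled and that $B_h\le2B_{h-1}$ for $h\ge2$. Let $c\ge1$ satisfy $c\ge2\delta(j_h-j_{h-1})/B_{h-1}$ for all $h\ge1$, and put $M=(j_\ell-j_0)\gamma$. Then $D_\ell$ is settled after $O\bigl(c\,(\ell+\log(1+M/c))\bigr)$ further rounds.*

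**Proof.** At any time, let $e_h$ be the least $e\ge\varepsilon(D_h)$ for which $H(D_h,e)$ holds, and let $g_h=e_h-\varepsilon(D_h)$. By (7), these numbers exist and satisfy $e_h\le e_{h-1}$ and $g_h\le M$. They never increase, and $g_0=0$.

Group the rounds into *epochs* of length $\lceil8c\rceil$. We claim that after $r$ epochs, for each $h$,
$$g_h=0\quad\text{or}\quad g_h+c\le W_{h,r}:=(M+c)\,8^h2^{-r}. \tag{8}$$
This holds for $r=0$. Assume it for $r$, and consider a round of the next epoch in which $g_h>0$ and $g_h+c>W_{h,r}/2$. Put $X=g_h-(B_h/B_{h-1})g_{h-1}$.

If $g_{h-1}=0$, then $X=g_h$. Otherwise $h\ge2$ and
$$2(g_{h-1}+c)\le W_{h,r}/4<(g_h+c)/2,$$
so $X\ge(g_h+3c)/2$. In both cases $X\ge1$ and $X+c\ge(g_h+c)/2$.

Let $\Delta=\lfloor(X+c)/(c+1)\rfloor$. Then $1\le\Delta\le X$ and $\Delta\le1+(X-\Delta)/c$. So Lemma 6 applies to $D_h$ and $D_{h-1}$. Since
$$\Delta\ge\frac{X+c}{2(c+1)}\ge\frac{g_h+c}{8c},$$
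this round multiplies $g_h+c$ by at most $1-1/(8c)$. A full epoch of such rounds would halve it. This proves (8) for $r+1$.

For $r=3\ell+\lceil\log(1+M/c)\rceil$ we have $W_{\ell,r}\le c$, and (8) forces $g_\ell=0$. □

**Lemma 8** *Let $L,U$ be a pair, and put $c=2\delta/b_L$ and $\Lambda=\log(2t/\delta)$.*

*(i) In stage II, let $j=\lfloor\gamma/\alpha\rfloor\ge1$. Then $U+jL$ is settled after $O(c\Lambda)$ further rounds if $c>1$, and after one round if $c\le1$.*

*(ii) In either stage, let $J=\lfloor\alpha/\gamma\rfloor\ge1$ and $b_U\ge b_L$. Then $L_J$ is settled after $O(c\Lambda)$ further rounds if $c>1$, and after $1+\lceil\log J\rceil$ rounds if $c\le1$.*

**Proof.** By (6), both $\alpha/c$ in case (ii) and $\gamma/c$ are at most $t/\delta$.

(i) Let $D=U+jL$, so $\varepsilon(D)\le0$. Add $j$ times $H(L,\alpha)$ to $H(U,0)$ and use $\xi(j\alpha)\ge j\xi(\alpha)$. This gives $H(D,j\alpha)$, with defect $\gamma$.

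We apply Lemma 6 repeatedly with $D'=L$, $e'=\alpha$ and $g'=0$. Here $\Gamma=1$ and $\lfloor d/d'\rfloor\ge j$, and the current defect satisfies $g\ge e$. If $c\le1$, take $\Delta=e$. If $c>1$, take $\Delta=\min\{e,\lfloor(g+c)/(c+1)\rfloor\}$. Each round either reaches $e=0$ or multiplies $g+c$ by at most $1-1/(4c)$. So $1+4c\ln(1+\gamma/c)$ rounds suffice.

(ii) The second component of $L_j$ is $b_L+jb_U$. For $1\le j'<j\le2j'$ it is at most twice that of $L_{j'}$, and
$$\frac{2\delta(j-j')}{b_L+j'b_U}\le\frac{2\delta}{b_U}\le c. \tag{9}$$

Suppose first that $c\le1$. Use (7) and Lemma 6 with $\Delta=g$ to settle $L_1,L_2,L_4,\dots,L_J$ in turn, each in one round.

Now let $c>1$. We proceed in three steps.

1. Lemma 7 with $\ell=1$ and $M=\gamma$ settles $L_1$ in $O(c\Lambda)$ rounds.

2. Let $j_0=\min\{J,\max\{1,\lfloor\delta/(\gamma b_U)\rfloor\}\}$. By (7), $H(L_{j_0},\varepsilon(L_1))$ holds, and its defect is $(j_0-1)\gamma\le\delta/b_U\le c$. Lemma 6 with $D'=L_1$ always permits $\Delta=1$ while the defect is positive, whatever constant is used in that lemma. So $L_{j_0}$ is settled after at most $c$ more rounds.

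3. If $j_0<J$, put $j_h=\min\{J,2j_{h-1}\}$ until $J$ is reached. We have $j_0\ge\delta/(2\gamma b_U)$, and $J\le t/(\gamma b_U)$ by (6). So the number of terms is $O(\Lambda)$. By (9), Lemma 7 applies with $M\le\alpha$, and it settles $L_J$ in $O(c\Lambda)$ rounds. □

### 4.3 Completing the derivation

**Proof of Proposition 5.** Start with the pair $L=(1,1)$, $U=(0,1)$, for which $\alpha=t-\kappa$ and $\gamma=\mu$. If $b_0>1$, Lemma 8(ii) settles $(1,b_0)$ in $O(\delta\Lambda)$ rounds. This completes stage I. Put $L=(1,b_0)$. If $\varepsilon(L)=0$ we are done, and otherwise $0<\alpha<\gamma$.

In stage II we repeat the following *pass*. First replace $U$ by $U+\lfloor\gamma/\alpha\rfloor L$. Then replace $L$ by $L+JU$, where $J=\lfloor\alpha/\gamma\rfloor$ is computed from the new $U$. We stop as soon as a direction with $\varepsilon=0$ is settled. This is the Euclidean algorithm on $(\alpha,\gamma)$, so it terminates, and all its quotients are at least $1$.

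After the first replacement $U\ge L$ componentwise. So Lemma 8 applies to both replacements, and a complete pass multiplies each of $b_L$ and $d_L$ by at least $J+1\ge2$.

A pass that starts with $b_L<2\delta$ takes $O(\delta\Lambda/b_L)$ rounds. Since $b_L$ at least doubles, these passes take $O(\delta\Lambda)$ rounds in total.

A complete pass that starts with $b_L\ge2\delta$ takes at most $2+\lceil\log J\rceil\le3\log(J+1)$ rounds. By (6), $d_L$ never exceeds $\mu$. Hence
$$\text{the passes with } b_L\ge2\delta \text{ take at most } 1+3\log\mu \text{ rounds in total.} \tag{10}$$
Finally, $\delta\Lambda\ge\Lambda+\delta-1\ge\Lambda+\log\delta>\log\mu$. So the whole derivation takes $O(\delta\Lambda)$ rounds. □

**Example.** Let $\kappa=7$, $\delta=2$ and $t=10$, so $\mu=5$ and $\omega=8/5$. The directions $(1,2)$, $(2,3)$ and $(5,8)$ are settled in this order. The corresponding inequalities are
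$$z(T)\le2+2y,\qquad 2z(T)-z_j\le4+3y\quad(j\in T),\qquad 5z(T)\le10+8y .$$
The last one is (2).

## 5 The rank of $k$-majorization polyhedra

We keep the standing assumptions on $q$. If all remainders vanish, $P(q;k)$ is integral. Otherwise its rank is as follows.

**Theorem 9** *Let $n\ge2k$, and assume that some $\delta_s$ is positive. Put $\nu_0=n/k$, and $\nu_s=(n-s)/\delta_s$ for $s\ge1$ with $\delta_s>0$. Then the Chvátal rank of $P(q;k)$ is*
$$\Theta\Bigl(\max_{s:\ \delta_s>0}\ \delta_s\log\nu_s\Bigr).$$

**Proof.** Let $R$ be the rank, and fix $s$ with $\delta=\delta_s>0$. Note that $n-s\ge2\kappa$.

*Lower bound.* Proposition 4(a) with $t=n-s$ gives
$$R\ge\delta\ln\frac{n-s}{\kappa}\ge\delta\ln2 .$$
This settles the case $s=0$. Let $s\ge1$. If $\mu\le2\delta$, then $\delta\ln(\kappa/\delta)\le\delta\ln3\le2R$. If $\mu>2\delta$, then $\kappa/\delta\le2(\mu-1)/\delta$. Proposition 4(b) applies because $\delta+2\mu-1\le n-s$, and it gives
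$$\delta\ln\frac\kappa\delta\le\delta\ln4+\delta\ln\frac{\mu-1}{2\delta}\le6R .$$
In both cases $\delta\ln\nu_s\le7R$.

*Upper bound.* For $s\ge1$, Proposition 5 shows that the inequalities (2) have rank $O(\delta\log\nu_s)$, since $\nu_s\ge2$.

For $s=0$ they read $z(T)\le\delta$. Suppose that this holds on $P^{(i)}$ for all sets of some size $\tau\ge k$. Averaging gives $z(T)\le\delta|T|/\tau<\delta+1$ whenever $\tau\le|T|\le\tau+\lceil\tau/\delta\rceil-1$. These sizes are therefore covered after one more round. Since $\tau>\delta$, we have $\lceil\tau/\delta\rceil-1\ge\tau/(2\delta)$. So $O(\delta\log(n/k))$ rounds suffice.

The result now follows from Theorem 1. □

**Examples.** Let $k\ge3$ and $n=2k$. If $\delta_0=1$ is the only nonzero remainder, the rank is bounded. If $\delta_1=1$ is the only nonzero remainder, the rank is $\Theta(\log k)$.

The second example also shows that Theorem 9 needs some lower bound on $n$. Take the same $q$ and $n=k+1$, so that $t=\kappa+1$. Averaging (1) gives $\mu z(T)\le(\mu+\mu/\kappa)(1+y)$. Since $y\ge0$ and $\mu<\kappa$, one rounding yields (2). The rank is then $1$.

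Nevertheless, a single extra variable is enough to make the worst case linear in $k$.

**Theorem 10** *For all $2\le k<n$, the largest Chvátal rank of $P(q;k)$, over the strictly decreasing positive integral vectors $q$, is $\Theta(k\log(2n/k))$.*

**Proof.** For $1\le\delta<k$ we have
$$\delta\log(2n/\delta)=\delta\log(2n/k)+\delta\log(k/\delta)\le k\log(2n/k)+k .$$
So the upper bound follows from Theorem 1 and Proposition 5.

If $\delta_0=k-1$, Proposition 4(a) shows that the rank is at least $\max\{1,(k-1)\ln(n/k)\}$. For $k\ge3$, choose another $q$ with $\delta_1=\lfloor(k-1)/2\rfloor$ and $q_1$ large. By Proposition 4(c), its rank is at least $\delta_1/4$. The larger of these bounds has the required order. □

Our last result extends the logarithmic bound for cliques. It shows that the largest remainder determines the base of the logarithm.

**Theorem 11** *Let $2\le k<n$ and $\delta^*=\max_s\delta_s\ge1$. The Chvátal rank of $P(q;k)$ differs from*
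$$\frac{\log n}{\log(1+1/\delta^*)}$$
*by $O(\delta^*\log k)$.*

**Proof.** Since $(n-s)/(k-s)\ge n/k$, Proposition 4(a) gives the lower bound $\log(n/k)/\log(1+1/\delta^*)$. This suffices, as $\log(1+1/\delta^*)\ge1/\delta^*$.

For the upper bound, consider an inequality (2) with $\delta\ge1$. If $b_0\le2\delta$, then $t/\delta\le4k$, and Proposition 5 gives rank $O(\delta\log k)$.

Let $b_0>2\delta$. The direction $(1,2\delta)$ is settled once (2) holds for all subsets of $T$ of size $\delta+2\delta\mu$. By Proposition 5 this takes $O(\delta\log k)$ rounds.

Suppose next that $(1,b)$ is settled, where $2\delta\le b<b_0$, and let $b^+=\min\{b_0,\,b+\lfloor b/\delta\rfloor\}$. By (7) and Lemma 6, used in stage I with $c=1$, the direction $(1,b^+)$ is settled one round later. Until $b_0$ is reached we have $b^+-\delta\ge(1+1/\delta)(b-\delta)$. So stage I ends within $1+\log n/\log(1+1/\delta)$ further rounds.

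In stage II all passes have $b_L\ge2\delta$, and by (10) they take $O(\log k)$ rounds. Since $\delta\le\delta^*$, the proof is complete. □

## 6 Conclusions

We have measured, in rounds of integer rounding, the distance from a weak $k$-majorization polyhedron to its integer hull. For $n\ge2k$ its order depends on the majorant only through the remainders of the tail sums. The worst case was found for all $n>k$, and the leading term for each fixed majorant as $n$ grows.

For $k<n<2k$ the bounds of Propositions 4 and 5 remain valid under their stated conditions, but they do not match for every individual $q$. We have not determined the rank of each polyhedron in that range. It would also be of interest to know how much smaller the rank becomes when split cuts are allowed.
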